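# Beta Divergence and Deviance by a Single Substitution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the unit deviance of an exponential dispersion model is twice its generalized beta divergence, and that both are given by one definite integral involving the variance function. A change of variable shows that the integral is a log-likelihood difference. The sign of the integrand then locates the maximum of the likelihood, and its size identifies the tangent of the dual cumulant function. The relations of Legendre duality are not assumed and come out as by-products. The same argument covers observations on the boundary of the mean domain.

## I. Introduction

Deviance and beta divergence both measure how far an observation $x$ lies from a mean $\mu$. The first is a log-likelihood ratio, and the second is the gap between a convex function and its tangent. The main result of Yılmaz [1, Lemma 7], which extends the Tweedie case in [2], is that for an exponential dispersion model with variance function $v$

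$$
d_\nu(x,\mu)=2\,d_\beta(x,\mu)=2\int_\mu^x\frac{x-t}{v(t)}\,dt. \tag{1}
$$

Here we read all of (1) from one decomposition of the dual cumulant function,

$$
\phi(x)=\underbrace{\mathcal L_x(\mu)}_{\text{affine in }x}+\underbrace{\int_\mu^x\frac{x-t}{v(t)}\,dt}_{O((x-\mu)^2)},
$$

where $\mathcal L_x(\mu)$ is the unit quasi-log-likelihood.

The earlier proofs known to us go through duality relations. In [1] these are quoted, and (1) is reached through four lemmas, the first of which reverses a double integral. A shorter proof can be assembled from two classical arguments. One differentiates the likelihood with respect to the mean and integrates back. This gives the integral form of the deviance [3], [4], [5], and a compact version is in [6, Lemma 1]. The other, as in Banerjee et al. [7], inserts the Legendre relations into the Bregman formula and cancels terms. Recent presentations still proceed in this way [8, Lemma A.2], [9, Sec. S3]. Taylor's integral remainder can replace the first argument, as remarked in [1]. The link between quasi-likelihood and Bregman divergence also appears in Zhang et al. [10].

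The ideas we use have their own history. Our substitution gives the integrated form of Wedderburn's quasi-score equation [3]. Maximizing an integral by the sign of its integrand, and viewing an affine score as a line of support of its upper envelope, are ideas from Savage's work on scoring rules [11]. In a similar spirit, Dymetman [12] obtains the value of the Legendre dual from one identity and the nonnegativity of the Kullback–Leibler divergence. None of these results is invoked below. What we add is their arrangement into one argument for (1). Its advantages are the following.

- It is a single argument from the definitions, in place of the two classical ones.
- It does not differentiate the inverse mean value mapping, and it uses no duality theorem, Taylor formula or double integral.
- It treats boundary observations, such as Bernoulli outcomes and Poisson zeros, together with interior ones.

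Sections II to IV contain only notation and definitions. Section V holds the entire proof, followed by consequences and examples. Section VI compares the proofs step by step. The Appendix checks that our setting includes all the conventions of [1].

## II. Notation

We follow [1], where all variables are scalar. The symbols $d_\beta$ and $d_\nu$ stand for beta divergence and unit deviance. The cumulant function is $\psi$, its dual is $\phi$, and the dispersion is $\varphi$. The letter $s$ ranges over canonical parameters, while $\mu$, $m$ and $t$ range over means. Integrals are oriented, and $\overline\Omega$ is the closure of $\Omega$ in $\mathbb R$.

## III. Background

### A. Dispersion Models

An *exponential dispersion model* has densities

$$
p(x;s,\varphi)=h(x,\varphi)\exp\{\varphi^{-1}(xs-\psi(s))\},\qquad s\in\Theta .
$$

All we need is that $\Theta$ is an open interval on which $\psi''$ is continuous and positive. This holds for every nondegenerate model on the interior of its canonical domain (Appendix A).

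The *mean value mapping* $\psi'$ is therefore a continuous increasing bijection from $\Theta$ onto an open interval $\Omega$. Its inverse, which is also continuous, is written $\theta(\cdot)$.

### B. Dual Cumulant and Variance Functions

The *dual cumulant function* and the *variance function* are defined by

$$
\phi(x)=\sup_{s\in\Theta}\{xs-\psi(s)\},\qquad v(\psi'(s))=\psi''(s). \tag{2}
$$

The first is convex, being a supremum of affine functions. The second is positive and continuous on $\Omega$.

## IV. Basic Elements

### A. Generalized Beta Divergence

**Definition 1.** Let $\mu\in\Omega$ and $x\in\overline\Omega$. The *beta divergence* is the Bregman divergence of $\phi$,

$$
d_\beta(x,\mu)=\phi(x)-\{\phi(\mu)+(x-\mu)\phi'(\mu)\}.
$$

In words, it is the height of $\phi(x)$ above the tangent at $\mu$. The existence of this tangent is part of what we prove.

### B. Unit Quasi-Log-Likelihood and Deviance

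**Definition 2.** Let $\mu\in\Omega$ and $x\in\overline\Omega$. The *unit quasi-log-likelihood* and the *unit deviance* are

$$
\mathcal L_x(\mu)=x\theta(\mu)-\psi(\theta(\mu)),\qquad
d_\nu(x,\mu)=2\{\mathcal L_x(x)-\mathcal L_x(\mu)\}.
$$

Since $\theta$ maps $\Omega$ onto $\Theta$, the definition of $\phi$ reads $\phi(x)=\sup_{m\in\Omega}\mathcal L_x(m)$.

If $x$ is an endpoint of $\Omega$, then $\mathcal L_x(x)$ and $\int_\mu^x$ denote the limits of $\mathcal L_x(m)$ and $\int_\mu^m$ as $m\to x$. The proof shows that these limits are monotone, so they exist, possibly with the value $+\infty$.

## V. Log-Likelihood, Deviance and Beta Divergence

### A. The Equivalence

**Theorem.** *For all $\mu\in\Omega$ and $x\in\overline\Omega$,*

$$
d_\nu(x,\mu)=2\,d_\beta(x,\mu)=2\int_\mu^x\frac{x-t}{v(t)}\,dt .
$$

*Proof.* For $m\in\Omega$, the substitution $t=\psi'(s)$, for which $dt=v(t)\,ds$ by (2), gives

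$$
\int_\mu^m\frac{x-t}{v(t)}\,dt=\int_{\theta(\mu)}^{\theta(m)}\big(x-\psi'(s)\big)\,ds=\mathcal L_x(m)-\mathcal L_x(\mu). \tag{3}
$$

The integrand on the left has the sign of $x-t$, so (3) increases as $m$ moves toward $x$ from either side. Taking the supremum over $m$,

$$
\phi(x)=\mathcal L_x(x)=\mathcal L_x(\mu)+\int_\mu^x\frac{x-t}{v(t)}\,dt. \tag{4}
$$

Thus the integral is $\tfrac12 d_\nu(x,\mu)$.

Now let $x$ vary in (4). The term $\mathcal L_x(\mu)$ is affine in $x$. The integral is $O((x-\mu)^2)$, because $1/v$ is bounded near $\mu$. By the definition of the derivative, $x\mapsto\mathcal L_x(\mu)$ is the tangent of $\phi$ at $\mu$. Thus the integral is also $d_\beta(x,\mu)$. ∎

**Remark.** The proof has produced the two Legendre relations from which the earlier proofs start. Equation (4) at $x=\mu$ says that $\phi(\mu)=\mu\theta(\mu)-\psi(\theta(\mu))$, and the slope of the tangent is $\phi'(\mu)=\theta(\mu)$.

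**Example 1.** For the Tweedie variance function $v(t)=t^p$ on $(0,\infty)$ with $p\ne1,2$, integration gives the classical beta divergence

$$
d_\beta(x,\mu)=\frac{x^{2-p}}{(1-p)(2-p)}-\frac{x\mu^{1-p}}{1-p}+\frac{\mu^{2-p}}{2-p},\qquad x,\mu>0 .
$$

**Example 2.** For the Bernoulli model, $\Omega=(0,1)$ and $v(t)=t(1-t)$. Both possible observations are endpoints of $\Omega$, where $\theta(x)$ does not exist. The theorem still applies and gives

$$
d_\beta(0,\mu)=\int_0^\mu\frac{dt}{1-t}=-\log(1-\mu),\qquad
d_\beta(1,\mu)=\int_\mu^1\frac{dt}{t}=-\log\mu .
$$

### B. Density and Expectation

Two further results of [1] follow at once.

**Corollary.** *Let $\mu\in\Omega$.*

*i) If $x\in\overline\Omega$ and $\phi(x)<\infty$, then*

$$
p(x;\theta(\mu),\varphi)=h(x,\varphi)\,e^{\phi(x)/\varphi}\,e^{-d_\beta(x,\mu)/\varphi}.
$$

*ii) If $X$ takes values in $\overline\Omega$ and has mean $\mu$, then $E[d_\beta(X,\mu)]=E[\phi(X)]-\phi(\mu)$, where both sides may be $+\infty$.*

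*Proof.* By (4) and the theorem, $\mathcal L_x(\mu)=\phi(x)-d_\beta(x,\mu)$. Inserting this in the density gives i). Since $\mathcal L_x(\mu)$ is affine in $x$, we have $E[\mathcal L_X(\mu)]=\mathcal L_\mu(\mu)=\phi(\mu)$, which gives ii). ∎

## VI. Conclusion

The equivalence of beta divergence and deviance rests on one substitution and two observations about the integrand. Table I compares this with the earlier proofs, starting each from the definitions in (2).

**Table I. Steps needed to prove (1).**

| Step | Proof in [1] | Shortest earlier route known to us | This paper |
|---|---|---|---|
| $\theta'=1/v$ | quoted | inverse function rule | not needed |
| $\phi(x)=\mathcal L_x(x)$ | quoted | concavity and first-order condition | sign of the integrand |
| $\phi'=\theta$ | quoted | differentiate the previous row, or cite duality | no separate step |
| Integral form of $\phi$ | reverse a double integral | not needed | no separate step |
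| Integral form of $d_\nu$ | two lemmas | differentiate and integrate back, or use Taylor's formula | substitution |
| Identification of $d_\beta$ | insert the integral forms | expand and cancel | size of the integrand |

The result is elementary, and the earlier proofs are already short once duality is granted. The saving here is that duality no longer has to be established first. The bound showing that $\phi$ has a tangent also shows that the integral is the gap above that tangent.

## VII. Appendix – Scope of the Hypotheses

Nothing in this section is used in the proof of the theorem. It confirms that the setting above loses none of the generality of [1].

### A. Starting from a Distribution

Let $\Theta$ be the interior of the canonical domain of a nondegenerate model with dominating measure $\lambda$. Normalization of the density means that

$$
e^{\psi(s)/\varphi}=\int e^{sx/\varphi}h(x,\varphi)\,\lambda(dx).
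$$

Take $a<b$ in $\Theta$. For $s$ in a compact subinterval of $(a,b)$, each function $|x|^ke^{sx/\varphi}$ is bounded by a constant multiple of $e^{ax/\varphi}+e^{bx/\varphi}$. We may therefore differentiate under the integral any number of times. Hence $\psi$ is smooth, $\psi'(s)=E[X]$, and $\varphi\,\psi''(s)=\operatorname{Var}(X)>0$. In particular, the function $v$ in (2) is the usual variance function.

The canonical domain may contain an endpoint $c$, as it does for the inverse Gaussian. Including $c$ in the supremum does not change $\phi$. Indeed, $g(s)=xs-\psi(s)$ is concave on the whole domain by Hölder's inequality, so for $s\in\Theta$ and $0<\varepsilon<1$

$$
\sup_\Theta g\ \ge\ g\big((1-\varepsilon)c+\varepsilon s\big)\ \ge\ (1-\varepsilon)g(c)+\varepsilon g(s).
$$

Letting $\varepsilon\to0$ gives $\sup_\Theta g\ge g(c)$.

### B. Starting from a Variance Function

In [1] the basic functions are also built from $v$ and a base point $\mu_0\in\Omega$, as

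$$
\theta(m)=\int_{\mu_0}^m\frac{dt}{v(t)},\qquad \psi(\theta(m))=\int_{\mu_0}^m\frac{t}{v(t)}\,dt .
$$

Let $v$ be any positive continuous function on an open interval $\Omega$. Then $\theta$ is strictly increasing, so $\psi$ is well defined on $\Theta=\theta(\Omega)$. The two outer members of (3) are now equal by linearity of the integral, and the rest of the proof is unchanged. The theorem thus holds even when no distribution has variance function $v$, as for $v(t)=t^p$ with $0<p<1$.

In this normalization $\mathcal L_x(\mu_0)=0$, so (4) at $\mu=\mu_0$ becomes

$$
\phi(x)=\int_{\mu_0}^x\frac{x-t}{v(t)}\,dt .
$$

This is the generalized dual cumulant function of [1, Lemma 1]. Since the integral in (1) depends only on $v$, every choice of $\mu_0$ gives the same divergence and the same deviance.
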